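# Cycles and Safe Correction Periods of Spectral Prediction-Correction Methods for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MSG-V and HSG-V methods of Yu, Niu, Ma, and Song perform the hyperplane projection only once in every $M$ iterations. This paper studies which periods $M$ preserve global convergence. For gradients of $\mu$-strongly convex functions with Lipschitz constant $L$, where $\mu\ge1$ and $\kappa=L/\mu$, we show that (1) the methods converge if $M=1$, if $M=\infty$, or if $M>1+C\kappa\ln\kappa$; (2) for every $2\le M\le c\kappa\ln\kappa$ they have an attracting cycle on a separable system in three unknowns. The constants depend only on the parameters of the algorithm, and the safeguard on the spectral quotients is active along these cycles. A planar example with the published parameters and $M=10$ cycles without activating it. For solvable convex gradient systems with a Lipschitz gradient, the residual tends to zero once $M$ exceeds a bound independent of the dimension and of strong convexity.

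## 1. Introduction

We consider the system of equations

$$g(x)=0,\tag{1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. We call (1) a *gradient system* if $g=\nabla f$ for a convex function $f$, and *separable* if the $i$th component of $g$ depends only on $x^i$. Separable systems are gradient systems. We write $\mathcal G(\mu,L)$ for the class of $L$-Lipschitz gradients of $\mu$-strongly convex functions in any dimension, and put $\kappa=L/\mu$.

Solodov and Svaiter [1] solved (1) by predicting a point with a line search and then projecting the current iterate onto a separating hyperplane. Zhang and Zhou [2] used the spectral step of Barzilai and Borwein [3] in this scheme. Han et al. [4] introduced one spectral quotient for each coordinate, and Yu et al. [5, 6] combined these quotients with the projection. Later diagonal and spectral methods, such as [7, 8], retain the projection framework.

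The authors of [6] observed that the predicted points were usually better than the corrected ones. They therefore corrected only once in every $M$ iterations, which gave the methods MSG-V and HSG-V. Their best results were obtained with $M=10$, and their compressed sensing tests use $M=2$. Their convergence theorem covers only $M=1$, and we know of no analysis of the other periods.

The question is most natural for gradient systems, which include all three test problems in the appendix of [6]. On $\mathcal G(\mu,L)$ both extremes converge. Correcting always decreases the distance to the solution, and never correcting decreases $f$. We show that the periods in between behave differently. For fixed parameters and $\mu\ge1$, *every period from $2$ up to order $\kappa\ln\kappa$ can fail, and every period beyond that order is safe*.

It is well known that switching between stable systems can cause instability, and that a long dwell time prevents this [9]. Our Theorem 3 is a dwell-time argument. The main work is the matching lower bound, in which both modes are generated by one convex function and all steps are selected by the line search. Lessard et al. [10] and Burdakov et al. [11] found cycles on strongly convex functions for the heavy-ball method and for the Barzilai–Borwein method without line search, respectively. Goujaud et al. [12] developed a systematic search for cycles. We follow the approach of prescribing an orbit and interpolating the gradient. The slow part of our orbit is the classical zigzag of steepest descent [13].

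Section 2 states the algorithm and proves the convergence results, including bounds that do not need strong convexity. Section 3 gives the counterexamples and the resulting threshold. Section 4 concludes the paper.

## 2. Periodic Prediction-Correction Method

We write $g_k=g(x_k)$ and denote coordinates by superscripts.

**Algorithm 1** (prediction-correction method with period $M$ [6]). Choose $x_0\in\mathbb R^n$, $\beta,\sigma,\varepsilon\in(0,1)$, $r\ge0$, and $M\in\{1,2,\dots,\infty\}$. Set $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* (a) If $k=0$, set all $\lambda_k^i=1$.

(b) If $k\ge1$, put $s=x_k-x_{k-1}$, $y=g_k-g_{k-1}+rs$, and $\bar\lambda=\langle s,y\rangle/\|s\|^2$. Use one of the following rules.

- MSG-V: $\lambda_k^i=y^i/s^i$ if $s^iy^i>0$, and $\lambda_k^i=\bar\lambda$ otherwise.
- HSG-V: as in MSG-V if $s^iy^i>0$ for all $i$; otherwise all $\lambda_k^i=\bar\lambda$.
- SG-V: all $\lambda_k^i=\bar\lambda$.

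(c) (safeguard) Replace each $\lambda_k^i\notin(\varepsilon,1/\varepsilon)$ by $\delta_k$. Set $d_k^i=-g_k^i/\lambda_k^i$.

*Step 3 (prediction).* Set $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ for which

$$\langle g(z_k),x_k-z_k\rangle\ge\sigma\|x_k-z_k\|^2.\tag{2}$$

*Step 4 (correction).* If $M$ is finite and divides $k$, set

$$x_{k+1}=x_k-\frac{\langle g(z_k),x_k-z_k\rangle}{\|g(z_k)\|^2}\,g(z_k).\tag{3}$$

Otherwise set $x_{k+1}=z_k$.

*Step 5.* Increase $k$ by one and return to Step 1.

Throughout, $\delta_k\in[\varepsilon,1/\varepsilon]$, and $\delta_k=1$ whenever $\|g_k\|>1$. This includes the choice made in the experiments of [6]. We place the corrections at $k=0,M,2M,\dots$, and we let the switch in HSG-V affect only the direction. That switch never occurs on our separable cycles. The scalar rule SG-V is included for comparison. Unless a rule is named, each statement holds for all three.

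For $M=1$, the iterates converge to a solution whenever $g$ is continuous and monotone and (1) is solvable [6, Theorem 4]. The proof uses the numbers $\lambda_k^i$ only through positive upper and lower bounds. In this section we assume that the algorithm does not stop. We put $\Delta_k=f(x_k)-f(z_k)$ and, when $f$ has a minimizer, $e_k=f(x_k)-\min f$.

**Lemma 2.** *Let $g=\nabla f$ be $L$-Lipschitz with $f$ convex, and let $a=\beta\varepsilon^2/(2(L+1))$. Then*

$$\alpha_k\ge 2a/\varepsilon,\qquad \Delta_k\ge\sigma\|x_k-z_k\|^2,\qquad \Delta_k\ge a\|g_k\|^2.\tag{4}$$

*If iteration $k$ is corrected and $x^*$ is a solution, then*

$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|,\qquad f(x_{k+1})\le f(z_k)+\frac{L}{2\sigma}\Delta_k.\tag{5}$$

*Proof.* The number $q=-\langle g_k,d_k\rangle$ is at least $\varepsilon\|g_k\|^2$ and at least $\varepsilon\|d_k\|^2$. For $0<\alpha\le\varepsilon/(L+1)$,

$$-\langle g(x_k+\alpha d_k),d_k\rangle\ge q-L\alpha\|d_k\|^2\ge\alpha\|d_k\|^2,$$

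so $\alpha$ passes (2). Hence $\alpha_k\ge\alpha_*:=\beta\varepsilon/(L+1)=2a/\varepsilon$. The second inequality in (4) follows from (2) and convexity. These also show that $f$ decreases along the whole segment from $x_k$ to $z_k$. Therefore

$$\Delta_k\ge\alpha_*q-\tfrac12L\alpha_*^2\|d_k\|^2\ge\tfrac12\alpha_*q\ge a\|g_k\|^2.$$

The point (3) is the projection of $x_k$ onto the half-space $\{x:\langle g(z_k),x-z_k\rangle\le0\}$, which contains $x^*$ and $z_k$. This gives the first inequality in (5), and also $\|x_{k+1}-z_k\|\le\|x_k-z_k\|$. Since $\langle g(z_k),x_{k+1}-z_k\rangle=0$, we obtain $f(x_{k+1})\le f(z_k)+\frac L2\|x_k-z_k\|^2$. Now apply (4). □

**Theorem 3.** *Let $g\in\mathcal G(\mu,L)$ with $\mu>0$. The iterates converge R-linearly to the solution if $M=\infty$ or*

$$M>1+\frac{L+1}{\beta\varepsilon^2\mu}\ln\kappa.\tag{6}$$

*Proof.* Since $\|g_k\|^2\ge2\mu e_k$, an uncorrected iteration gives $e_{k+1}\le(1-2a\mu)e_k$. By (5), a corrected iteration gives $e_{k+1}\le\frac L2\|x_k-x^*\|^2\le\kappa e_k$. Thus a period multiplies $e_k$ by at most $\kappa\exp(-2a\mu(M-1))$, which is less than one under (6). □

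The bound (6) tends to infinity as $\mu\to0$. The next theorem shows that the required period stays bounded. Its first part works backward from the end of a period, in the spirit of last-iterate arguments such as [14].

**Theorem 4.** *Let $g=\nabla f$ be $L$-Lipschitz, where $L\ge1$ and $f$ is convex and has a minimizer. Let $M$ be finite.*

(i) *If $M\ge2(L/\sigma)^{1/(a\sigma)}$, then $\sum_k\|g_k\|^2<\infty$. If the solution set is also bounded, the distance from $x_k$ to this set tends to zero.*

(ii) *If $g$ is separable or the rule is SG-V, and $M\ge1+L/(4a\sigma^2)$, then $\{x_k\}$ converges to a solution.*

*Proof.* Consider a block of $M$ iterations of which only the last is corrected, and number them $1,\dots,M$.

(i) Put $E_j=\Delta_{M-j+1}+\dots+\Delta_M=f(x_{M-j+1})-f(z_M)$. By convexity, the Cauchy–Schwarz inequality, and (4),

$$E_j\le\|g_{M-j+1}\|\sum_{k=M-j+1}^M\|x_k-z_k\|\le\|g_{M-j+1}\|\sqrt{jE_j/\sigma}.$$

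Hence $E_j-E_{j-1}\ge a\|g_{M-j+1}\|^2\ge a\sigma E_j/j$ for $j\ge2$. It follows that

$$\Delta_M=E_1\le E_M\exp\Big(-a\sigma\sum_{j=2}^M\frac1j\Big)\le(M/2)^{-a\sigma}E_M\le\frac\sigma LE_M.$$

By (5), $f(x_{M+1})\le f(x_1)-E_M/2$. Summing over the blocks gives $\sum\Delta_k<\infty$, and (4) gives $\sum\|g_k\|^2<\infty$. The iterates also remain in one level set of $f$. If the solution set is bounded, this level set is compact, and every accumulation point is a solution.

(ii) Let $x^*$ be any solution. Either all $\lambda_k^i$ are equal, or all products $g_k^i(x_k^i-x^{*i})$ are nonnegative. In both cases

$$\langle x_k-z_k,x_k-x^*\rangle\ge\alpha_k\varepsilon\langle g_k,x_k-x^*\rangle\ge2ae_k.$$

Put $W_k=\|x_k-x^*\|^2+e_k/\sigma$. From (4), (5), and $\Delta_M\le e_M$, we get

$$W_{k+1}\le W_k-4ae_k\quad(k<M),\qquad W_{M+1}\le W_M+\frac{L}{2\sigma^2}e_M.\tag{7}$$

Since $e_M\le e_k$ within the block, the assumption on $M$ gives $W_{M+1}\le W_1-2a\sum_{k<M}e_k$. Summing over the blocks, and using $e_M\le e_{M-1}$, shows that $\sum e_k<\infty$ over the whole run. By (7), $W_k$ converges. Hence $\|x_k-x^*\|$ converges for every solution $x^*$. The sequence has an accumulation point, which is a solution because $e_k\to0$. Taking it as $x^*$ completes the proof. □

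## 3. Counterexamples

Section 3.1 shows that the order $\kappa\ln\kappa$ in (6) cannot be improved. Section 3.2 treats the parameters of [6] with an inactive safeguard. Section 3.3 shows that the gradient assumption is needed in Theorems 3 and 4. All examples are verified analytically.

### 3.1. Cycles on Separable Systems

We first construct a model orbit of steepest descent steps. Let $T=\{\beta^m/2:m=0,1,\dots\}$.

**Lemma 5.** *There are $h_0\in T$, $\sigma_0\in(0,1/2]$, and $C_0>0$, depending only on $\beta$, with the following property. Let $h\in T$, $h\le h_0$, and*

$$2\le M\le\frac{\ln(1/h)}{16h^2}.\tag{8}$$

*Then there are continuous piecewise affine functions $\varphi,\psi$ with slopes in $[1/2,C_0h^{-2}]$, and periodic sequences $x_k\in\mathbb R^3$ and $t_k\in T$, such that $G(x)=(\varphi(x^1),\varphi(x^2),\psi(x^3))$ satisfies the following.*

(a) *Step 4, applied with $G$ and $z_k=x_k-t_kG(x_k)$, produces $x_{k+1}$. Moreover, $\|G(x_k)\|\ge4$, and $x_{k+1}-x_k$ has no zero component.*

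(b) *The functions $P_k(t)=\langle G(x_k-tG(x_k)),G(x_k)\rangle$ satisfy*

$$P_k(t_k)>\sigma_0t_k\|G(x_k)\|^2,\qquad P_k(t_k/\beta)<0.\tag{9}$$

(c) *The map $x\mapsto x-t_1G(x)$ is constant near $x_1$.*

The mechanism is as follows. The correction pushes the first coordinate into a steep wall and lifts the third. The next prediction throws the first coordinate far away, and the descent of the third makes the line search accept this step. The third coordinate then zigzags and forces short steps while the first returns. After that, the first two coordinates exchange roles.

*Proof.* All estimates hold for sufficiently small $h$, uniformly in $M$. Implied constants depend only on $\beta$. Put

$$\tau=2h^2\in T,\qquad \Lambda=2/\tau-1,\qquad \nu=1/\beta-1,\qquad \chi=\max\{\beta,0.9\}.$$

Let $N=M$ if $M\ge3$, and $N=4$ if $M=2$. Take $t_0=1/2$ and $t_1=t_2=h$. If $N\ge4$, take also $t_k=\tau$ for $3\le k\le N-2$ and $t_{N-1}=\beta\tau$. For $1\le k\le N$ define

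$$\pi_k=\prod_{j=1}^{k-1}(1-t_j),\qquad \theta=\pi_N,\qquad n_k=\pi_k\sqrt{100/\theta^2+16}.$$

By (8), $\ln(1/\theta)\le4h+4Nh^2\le\frac13\ln(1/h)$. Thus

$$h^{1/3}\le\theta<1-h,\qquad 10\le n_k\le11/\theta.\tag{10}$$

*The function $\varphi$.* Let $X=10(1-h)/\theta-3$. Then $X>7$ and $5/\theta\le X-\theta\le10/\theta$. Set

$$\varphi(u)=u\ \text{ on }[2\theta,\,7-(1-\beta)\tau],\qquad \varphi(u)=u+3\ \text{ on }[7,X].$$

Join these pieces affinely, and continue with slope $\Lambda$ on $[X,\infty)$. On $(-\infty,2\theta]$, let $\varphi$ be affine with $\varphi(\theta)=-(X-\theta)/h$. The slope of this last piece lies between $5/(\theta^2h)$ and $12/(\theta^2h)$. By (10), all slopes of $\varphi$ lie between $1$ and $O(h^{-2})$.

*The function $\psi$.* We first choose numbers $b_3,\dots,b_N$, $b_0=b_N$, and $\eta$.

If $M\ge4$, set

$$b_k=(-1)^{k-3}\sqrt\chi\,n_k/\Lambda\quad(3\le k\le N-1),\qquad b_N=(1-\beta\tau\Lambda)b_{N-1}.$$

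Put $\rho=|b_{N-1}|$ and $\eta=\min\{\beta,1-\beta\}\rho$. Then $9\le\Lambda\rho\le11$ and $|b_0|\le\rho-\eta$.

If $M\in\{2,3\}$, set $b_N=0$ and $\eta=h^2$. For $M=2$, define $b_3$ by $b_3=2\beta h(1-h)(\frac12-b_3)$, so that $b_3$ has exact order $h$.

In all cases let $V\in[1,2)$ solve

$$3V^2+\eta V=8-4\theta^2,\tag{11}$$

and put $\bar b=b_0-\eta/2$, $b_1=b_0+3V/2$, and $b_2=1/2$. Note that $1.4\le b_1\le3$ and $b_3=o(1)$. Prescribe

$$\psi(\bar b)=-V,\qquad\psi(b_0)=\eta,\qquad\psi(b_2)=\frac{b_2-b_3}{h},\qquad\psi(b_1)=\frac{b_1-b_2}{h}.\tag{12}$$

We add the following data.

- For $M\ge4$, let $\psi(b)=\Lambda b$ on $(-\infty,-\rho]\cup[\rho,2b_3/\beta]$.
- For $M\in\{2,3\}$, let $\psi$ have slope $\Lambda$ on $(-\infty,\bar b]$.
- For $M=2$, let also $\psi(b_3)=(1-h)\psi(b_2)$.

Interpolate affinely, and continue with slope $1$ beyond $b_1$.

We check the slopes. For $M\ge4$, the nodes $-\rho<\bar b<b_0<\rho$ have gaps between $\eta/2$ and $2\rho$, and the corresponding values increase by amounts between $1$ and $11$. These slopes have order $h^{-2}$. The two slopes between $2b_3/\beta$, $b_2$, and $b_1$ have order $h^{-1}$, because $\Lambda b_3=O(h^{-1/3})$.

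For $M=3$, the successive slopes from $\bar b$ to $b_1$ have orders $h^{-2},h^{-1},h^{-1}$. For $M=2$, the first two have order $h^{-2}$, the third equals $1$, and the fourth has order $h^{-1}$. Thus all slopes of $\psi$ lie between $1$ and $O(h^{-2})$.

*The orbit.* The points and their images are listed below.

| Point | Coordinates | Value of $G$ |
|---|---|---|
| $x_0$ | $(4\theta,\ 7,\ b_0)$ | $(4\theta,\ 10,\ \eta)$ |
| $z_0$ | $(2\theta,\ 2,\ \bar b)$ | $(2\theta,\ 2,\ -V)$ |
| $x_1$ | $(\theta,\ 4,\ b_1)$ | $(-(X-\theta)/h,\ 4,\ \psi(b_1))$ |
| $x_k$, $2\le k\le N$ | $(10\pi_k/\theta-3,\ 4\pi_k,\ b_k)$ | $(10\pi_k/\theta,\ 4\pi_k,\ \psi(b_k))$ |

We have $z_0=x_0-\frac12G(x_0)$. By (11), the coefficient in (3) is

$$\frac{4\theta^2+10-\eta V/2}{4\theta^2+4+V^2}=\frac32,$$

so the correction produces $x_1$. The definitions and the identity $1-\tau\Lambda=-(1-\tau)$ give $x_{k+1}=x_k-t_kG(x_k)$ for $1\le k<N$.

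When $M=2$, iteration $2$ is also corrected. There $G(z_2)=(1-h)G(x_2)$ is parallel to $x_2-z_2$, so (3) returns $z_2=x_3$.

Finally, $x_N$ is $x_0$ with its first two coordinates exchanged, and $G$ commutes with this exchange. The orbit therefore extends with period $2N$. No value of $G$ in the table has a zero component, and each has norm at least $4$. This proves (a).

*The first inequality in (9).* For every $M$,

$$P_0(t_0)=3\|G(z_0)\|^2\ge12,\qquad t_0\|G(x_0)\|^2\le59.$$

By (10) and (12),

$$P_1(h)\ge\tfrac13h^{-2}-100h^{-5/3},\qquad h\|G(x_1)\|^2=O(h^{-5/3}).$$

Now let $M\ge4$. Since $\psi(b_3)\ge9$,

$$P_2(h)\ge(1-h)n_2^2+9\psi(b_2),\qquad h\|G(x_2)\|^2\le hn_2^2+\tfrac12\psi(b_2).$$

For $3\le k\le N-2$,

$$P_k(\tau)=(1-\tau)(1-\chi)n_k^2,\qquad \tau\|G(x_k)\|^2\le2\tau n_k^2.$$

For $k=N-1$, we have $P_k(t_k)\ge99-11\eta$ and $t_k\|G(x_k)\|^2=O(h^2)$. Thus any $\sigma_0\le0.1$ works for $M\ge4$.

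For $M\in\{2,3\}$ and $2\le k<N$, all components of $G(x_k)$ and $G(z_k)$ are positive, so $P_k(t_k)>0$. For these two periods we carry out the construction with $h_0$ in place of $h$, which preserves the required slope bound. Only finitely many inequalities then remain, and we choose $\sigma_0\le0.1$ small enough for them.

*The second inequality in (9).* By monotonicity, coordinate $i$ contributes at most $G^i(x_k)^2$ to $P_k(t)$ for $t\ge0$. We use this bound for every coordinate not mentioned below.

For $k=0$, the first coordinate of the trial point is $2\theta-2\theta\nu$. It contributes at most $8-40\nu/h$. The others contribute at most $101$.

For $k=1$, the first coordinate is $X+\nu(X-\theta)$. It contributes at most $-25\nu\Lambda/h$, which has order $h^{-3}$. The others contribute at most $O(h^{-2})$.

For $k=2$, the third coordinate is $b_3-\nu(\frac12-b_3)\le-\nu/3$, where $\psi\le-\Lambda\nu/4$. Its contribution is negative of order $h^{-3}$. The others contribute at most $n_2^2=O(h^{-2/3})$.

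For $M\ge4$ and $3\le k\le N-2$, the third coordinate is $-\omega b_k$, where $\omega=(2-\tau)/\beta-1\in[1,2/\beta]$. There $\psi(b)=\Lambda b$. Since $\chi\ge\beta$,

$$P_k(\tau/\beta)\le(1-\chi\omega)n_k^2\le(\beta+\tau-1)n_k^2<0.$$

For $M\ge4$ and $k=N-1$, the trial step is $\tau$. The first coordinate falls into $[6,7-(1-\beta)\tau]$, where $\varphi\le7$. The third is $-(1-\tau)b_{N-1}$, which lies within $O(h^4)$ of $-b_{N-1}$. Hence $\psi=-\Lambda b_{N-1}+O(h^2)$ there, and

$$P_{N-1}(\tau)\le70+16\theta^2-0.9(100+16\theta^2)+o(1)<0.$$

For $M=2$ and $k=3$, the third coordinate is $-\nu b_3$. Its contribution is negative of order $h^{-2}$, and the others are bounded above by a constant. This proves (b).

*Property (c).* Modify $\varphi$ near $\theta$ and $4$, and $\psi$ near $b_1$. At each of these points keep the value, insert a short interval of slope $1/t_1$ around it, and reconnect affinely inside a small neighborhood. Choose the neighborhoods to exclude the finitely many other arguments used in (a) and (b). As the inner intervals shrink, the connecting slopes tend to the original ones. Thus all slopes can be kept between $1/2$ and $O(h^{-2})$. Properties (a) and (b) are unchanged, and (c) holds. □

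We now transfer the model orbit to Algorithm 1.

**Theorem 6.** *There is $c_0>0$, depending only on $\beta$, with the following property. Let $0<\mu\le L$, put $\bar\kappa=L/\max\{\mu,1/\varepsilon\}$, and suppose that*

$$2\le M\le c_0\bar\kappa\ln\bar\kappa.$$

*Then there are a separable $g\in\mathcal G(\mu,L)$ on $\mathbb R^3$ and a nonempty open set of starting points from which $x_2,x_3,\dots$ follow one periodic orbit containing no solution.*

*Proof.* Put $\bar\mu=\max\{\mu,1/\varepsilon\}$. Let $A$ be the smallest number of the form $\beta^{-j}/2$, $j\in\mathbb N$, with $A\ge\bar\mu/\sigma_0$. Then $A\le\bar\mu/(\beta\sigma_0)$.

For $\bar\kappa$ above a constant depending on $\beta$, the smallest $h\in T$ with $AC_0h^{-2}\le L$ exists and satisfies $h\le h_0$. Moreover, $h^{-2}$ has exact order $\bar\kappa$. We may therefore choose $c_0$ so that (8) holds for these $\bar\kappa$, and so that the stated range of $M$ is empty for smaller $\bar\kappa$.

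Take $g=AG$, with $G$ from Lemma 5. Its slopes lie in $[\bar\mu,L]$, so $g\in\mathcal G(\mu,L)$. Every quotient formed in Step 2(b) is at least $1/\varepsilon$. Hence all three rules give $d_k=-g_k$ whenever $\|g_k\|>1$.

With $t=A\alpha$, test (2) at a point of the model orbit becomes

$$P_k(t)\ge(\sigma/A)\,t\,\|G(x_k)\|^2,$$

where $\sigma/A\le\sigma_0$. The trial values $A\beta^m$ include every element of $T$, and $P_k$ is nonincreasing. By (9), the line search selects exactly $t_k$. Formula (3) is unchanged when $g$ is multiplied by a positive constant. Thus the algorithm started at $x_0$ follows the model orbit.

The inequalities (9) are strict. From any nearby starting point the algorithm therefore selects $t_0$, arrives near $x_1$, and selects $t_1$. By Lemma 5(c), it then lands exactly on $x_2$. □

Call $M$ *safe* for $\mathcal G(\mu,L)$ if Algorithm 1 converges to the solution for every member of the class and every starting point. Our main result follows.

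**Theorem 7.** *There are $c,C>0$, depending only on $\beta$ and $\varepsilon$, such that the following hold for $L\ge\mu\ge1$.*

(i) *The periods $M=1$, $M=\infty$, and all $M>1+C\kappa\ln\kappa$ are safe.*

(ii) *No period with $2\le M\le c\kappa\ln\kappa$ is safe, even for separable systems in three unknowns.*

*Proof.* Part (i) follows from [6, Theorem 4] and Theorem 3, with $C=2/(\beta\varepsilon^2)$. For (ii), note that $\bar\kappa\ge\varepsilon\kappa$. If $\kappa\ge\varepsilon^{-2}$, then $\bar\kappa\ln\bar\kappa\ge\frac12\varepsilon\kappa\ln\kappa$. Apply Theorem 6, choosing $c\le c_0\varepsilon/2$ so small that the range in (ii) is empty for $\kappa<\varepsilon^{-2}$. □

A normalization such as $\mu\ge1$ is necessary. By Theorem 4, the threshold remains bounded when $\mu\to0$ with $L$ fixed. Without a global Lipschitz constant, however, a single system can defeat all the intermediate periods.

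**Corollary 8.** *For fixed parameters there is a separable, strongly monotone, locally Lipschitz map on $\mathbb R^3$ for which Algorithm 1 converges from every starting point when $M=1$ or $M=\infty$, but cycles from some starting point for each finite $M\ge2$.*

*Proof.* For each $M\ge2$, take a map $g_M$ from Theorem 6 with $\mu=2/\varepsilon$ and $L$ sufficiently large. Translate it so that its zero is the origin.

Consider the iterates, predicted points, and shortest rejected trial points of its cycle. Longer trials are rejected by monotonicity. Thus the cycle persists for any separable map with slopes at least $1/\varepsilon$ that agrees with $g_M$ at these finitely many points. Their nonzero coordinates lie in a set $I_M=\{u:a_M\le|u|\le a_M'\}$ with $a_M>0$. For $R\ge1$, replacing $g_M(x)$ by $Rg_M(x/R)$ dilates the cycle.

Choose $R_M\to\infty$ inductively so that the sets $R_MI_M$ are disjoint and successively farther from zero. On $R_MI_M$, use the component functions of $R_Mg_M(x/R_M)$. Assign the value zero at zero, and interpolate affinely. As $R_M\to\infty$, each new connecting slope tends to a slope of a chord of $g_M$ from the origin, which is at least $2/\varepsilon$. We can therefore keep every slope at least $1/\varepsilon$. The resulting map has all the cycles.

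Convergence for $M=1$ follows from [6, Theorem 4]. For $M=\infty$, (2) keeps the iterates in a compact level set of $f$. All trial points then lie in a fixed ball on which $g$ is Lipschitz, and the proof of Theorem 3 applies. □

### 3.2. A Cycle with the Published Parameters

The safeguard is active along the cycles of Theorem 6. The next example shows that failure also occurs when the coordinate quotients are used unchanged.

**Proposition 9.** *Let $\beta=1/2$, $\sigma=r=0.01$, $\varepsilon=10^{-10}$, and $M=10$, as in [6, Section 3.1]. There is a separable, Lipschitz, strongly monotone map on $\mathbb R^2$ for which MSG-V and HSG-V have an orbit of period $20$. All coordinate quotients along it lie in $(0.02,10^7)$.*

*Proof.* Take $g(x)=(\varphi(x^1),w\psi(x^2/w))$ and $x_0=(u,0)$, with the data in the Appendix. The weight $w$ does not affect the coordinate quotients.

At $k=0$, the unit step gives $x_0-z_0=(1,w)$ and $g(z_0)=(p,-wV)$. By (A.4), the coefficient in (3) is

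$$\frac{p-w^2V}{p^2+w^2V^2}=1.$$

Hence $x_1=(u-p,wV)$. Relations (A.1)–(A.3) then give the following quotients and steps.

| $k$ | $\alpha_k$ | $\lambda_k^1$ | $\lambda_k^2$ | $z_k-x_k$ |
|---|---|---|---|---|
| $1$ | $1/2$ | $0.99/(2J)$ | $Q_1/(2K)$ | $(-J,\,-wK)$ |
| $2$ | $1/2$ | $U/20$ | $Q_2/20$ | $(10,\,-10w)$ |
| $3$ | $1$ | $\ell_3$ | $Q_3/\xi$ | $(1,\,-w\xi)$ |
| $4,\dots,9$ | $1$ | $\ell_k$ | $\ell_k$ | $(1,\,-w)$ |

All these quotients lie in $(0.02,10^7)$. We obtain $x_{10}=(-u,0)$ and $\lambda_{10}^1=\lambda_{10}^2=1$. Since $\varphi$ is odd, the next ten iterations are the reflections of the first ten.

It remains to check the line search. At $k=0$, the left side of (2) is $p^2+w^2V^2>0.4$, and the right side is below $0.02$. At $k=1$, the left side is $w^2Q_2K-UJ>10^5$, and the right side is below $5$.

For $2\le k\le9$, each of $\varphi,\psi$ keeps its sign during the step and has modulus at least $1$ at the new point. Its argument moves by at most $10$. Thus (2) holds coordinate by coordinate.

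The unit trial at $k=1$ takes the argument of $\varphi$ below its smallest node. The unit trial at $k=2$ takes the argument of $\psi$ to $-4+\xi$, also below its smallest node. Both trials fail when the outer slopes are sufficiently large, and those slopes affect no accepted point. □

### 3.3. Divergence without a Potential

**Proposition 10.** *Let $\beta\le1/2$. There are a strongly monotone linear map on $\mathbb R^2$ and a starting point for which $\|x_k\|\to\infty$ for every period $2\le M\le\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=(1+\mathrm i\tan80^\circ)/2$, so that $1-\zeta=\bar\zeta$ and $|\zeta|>2$. Take $g(x)=\beta^{-j}\zeta x$ with $j$ large. Let $x_0$ have modulus $1$ and argument $5^\circ$.

Suppose that $d_k=-g_k$. Then (2) reads $1-\alpha\beta^{-j}/2\ge\sigma\alpha$, so $\alpha_k=\beta^j$ and $z_k=\bar\zeta x_k$. Since $g(z_k)$ is a positive multiple of $x_k$, a correction gives $x_{k+1}=x_k/2$.

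Along this sequence, $\|x_k\|\ge1/2$. Each displacement $s$ and each product $\zeta s$ has argument in $5^\circ+20^\circ\mathbb Z$, and so makes an angle of at least $5^\circ$ with both axes. For large $j$, every coordinate quotient is therefore negative or at least $1/\varepsilon$. Also $\bar\lambda=\beta^{-j}/2+r\ge1/\varepsilon$ and $\|g_k\|>1$. By induction, $d_k=-g_k$ for all $k$.

A finite period multiplies the norm by $|\zeta|^{M-1}/2>1$. For $M=\infty$, every iteration multiplies it by $|\zeta|$. □

## 4. Conclusion

We have determined, up to constants depending on the parameters, the safe correction periods of MSG-V, HSG-V, and SG-V on $\mathcal G(\mu,L)$ for $\mu\ge1$. Convergence on the whole class requires either a correction at every iteration or gaps of order at least $\kappa\ln\kappa$. In particular, the global convergence theorem of [6] extends to no finite period $M\ge2$, even for separable strongly monotone equations.

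These are worst-case results. For $\varepsilon=10^{-10}$ the constants in Theorem 7 are far apart, and the separable examples are badly conditioned, so they do not contradict the numerical experience in [6]. We have not determined the order of the threshold when the safeguard is removed. For solvable separable systems without strong convexity, Theorems 4 and 6 place the threshold between orders $L\ln L$ and $L^2$ for fixed parameters and large $L$. Its exact order remains open.

## Appendix

### The Test Problem of Proposition 9

Put $\ell_k=0.01+0.99\cdot2^{10-k}$. Then

$$\ell_{k-1}-\ell_k+0.01=\ell_k,\qquad \ell_3=126.73,\quad\ell_4=63.37,\quad\ell_{10}=1.\tag{A.1}$$

*First coordinate.* Define

$$\begin{aligned}U&=\ell_3+10(\ell_3-0.01),& J&=\frac{U+0.99}{U/20-0.01},\\ p&=\frac{0.01}{0.99/(2J)-0.01},& u&=\frac{J-17+p}{2}.\end{aligned}\tag{A.2}$$

Thus $U=1393.93$, $J\approx20.017$, $p\approx0.679$, and $u\approx1.848$. Let $\varphi$ be the odd piecewise affine function with nodes

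$$\begin{gathered}\varphi(u-1)=p,\qquad\varphi(u-p)=0.99,\qquad\varphi(u+17)=U,\\ \varphi(u+10-k)=\ell_k\quad(3\le k\le10).\end{gathered}$$

*Second coordinate.* Put $\xi=10^{-5}$, and define

$$\begin{aligned}Q_3&=\ell_4+\xi(\ell_4-0.01),& Q_2&=Q_3+10(Q_3/\xi-0.01),\\ Q_1&=Q_2+K(Q_2/20-0.01),& V&=16+\xi+K,\end{aligned}$$

where $K\in(15,17)$ solves

$$0.01+\frac{Q_1-1}{V}=\frac{Q_1}{2K}.\tag{A.3}$$

Here $6.3\cdot10^7<Q_2<6.4\cdot10^7$. The left side of (A.3) is smaller than the right at $K=15$ and larger at $K=17$, so such a $K$ exists. Let $\psi$ be the piecewise affine function with nodes

$$\begin{gathered}\psi(-1)=-V,\qquad\psi(10-k)=\ell_k\quad(4\le k\le10),\\ \psi(6+\xi)=Q_3,\qquad\psi(16+\xi)=Q_2,\qquad\psi(V)=Q_1.\end{gathered}$$

Both sets of data are strictly increasing. Outside the range of its nodes, each function is continued with a sufficiently large positive slope, as required in the proof of Proposition 9. Finally, define $w>0$ by

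$$w^2=\frac{p(1-p)}{V(V+1)}.\tag{A.4}$$

This gives $1.9\cdot10^{-4}<w^2<2.3\cdot10^{-4}$.
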